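\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\avg}{\mathsf{Err}_{\mathrm{avg}}}
\newcommand{\MinDer}{\mathrm{MinDer}}
\newcommand{\TrunN}{\mathrm{TrunN}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{An Elementary Proof of the Phase Transition in Job Success}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the model of AI-human work introduced by Celis, Huang, and Vishnoi, the probability of succeeding at a job jumps from near zero to near one as ability crosses a critical value.
We give a short, self-contained proof of this phase transition.
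One use of Harris's correlation inequality, which we prove in a few lines, and one use of Jensen's inequality replace the martingale concentration theorem behind the original argument.
The proof also gives the optimal constant in the transition width.
For uniform noise, we obtain the original theorem with a window narrower by a factor of $\sqrt6$.
For truncated normal noise, we show that the original constant is incorrect, and we prove the theorem with the smallest valid one, which is larger by a factor of $\sqrt2$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Generative AI tools now share many jobs with human workers, and their benefits are uneven.
In customer support, for example, the least skilled agents gain the most \cite{BLR}.
Celis, Huang, and Vishnoi \cite{CHV} proposed a model that accounts for such effects.
Each skill has a decision-level and an action-level component, a worker makes a random error on each component, and the job succeeds if the aggregated error is small enough.
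Their main result \cite[Theorem 3.2]{CHV} says that the success probability rises from $\theta$ to $1-\theta$ within an explicit distance $\gamma_1$ of a critical ability.
Their results on merging workers and on productivity compression rest on it.

The difficulty in this theorem is that the job error is an arbitrary monotone Lipschitz function of the component errors.
If it were their sum, a Chernoff bound would suffice.
The proof in \cite{CHV} handles the nonlinearity through an extension of McDiarmid's inequality to subgaussian inputs, a tool that makes no use of monotonicity.
This suggests a question: \emph{Does monotonicity reduce a general job directly to a sum?}

\smallskip
\noindent
{\bf Our contributions.}
We show that it does.
If the job error is $L$-Lipschitz, then $L$ times the sum of the errors, minus the job error, is an increasing function.
Failure is an increasing event, so it is nonnegatively correlated with this difference.
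Hence, if conditioning on failure raises the mean job error by $t$, it raises the mean of the sum by at least $t/L$.
Only a rare event can move the mean of an independent sum far.
This observation gives the following results.
\begin{itemize}[itemsep=0pt]
\item \emph{An elementary proof:} one argument proves the phase transition for all jobs, ability profiles, and noise models of \cite[Theorem 3.2]{CHV}, and it cites no concentration theorem (Theorem~\ref{thm:main}).
\item \emph{Optimal constants:} the width is $\gamma_1/\sqrt6$ for uniform noise and $\sqrt2\,\gamma_1$ for truncated normal noise. Neither constant can be lowered (Proposition~\ref{prop:sharp}).
\item \emph{A correction:} in particular, the statement with width $\gamma_1$ is false for truncated normal noise, already at $\theta=e^{-4}$.
\item \emph{General noise:} the same argument covers arbitrary subgaussian noise (Theorem~\ref{thm:general}).
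\end{itemize}

\paragraph{Related work.}
The only earlier proof of the theorem that we know is the one in \cite{CHV}.
It verifies stochastic dominance for three families of profiles by computing distribution functions, passes to the expected error through a coupling, and invokes a strengthened form of an inequality of Kontorovich \cite{Kon}.
We keep its outline, which is to locate the mean and then bound the deviation from it.
The strengthened form \cite[Theorem B.2]{CHV} is stated without proof and is the source of the incorrect constant.
For a standard normal $Z$ it would give $\Pr[Z\ge t]\le e^{-2t^2}$, which fails at $t=2$.

Standard tools can repair that step, but each needs more machinery than we use.
McDiarmid's inequality \cite{McD} rests on a Doob martingale and Hoeffding's lemma.
It handles uniform noise, but it does not see the noise level of a truncated normal, whose support is always $[0,1]$.
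Kontorovich's inequality, in its published form, combines a martingale with symmetrization.
It handles both models, with widths $\sqrt2$ times ours.
The optimal constant for truncated normal noise can be obtained from the logarithmic Sobolev inequality for strongly log-concave measures and Herbst's argument; see \cite{Led}.

Our ingredients are classical.
The correlation inequality is due to Chebyshev in one variable, and to Harris \cite{Har} and Esary, Proschan, and Walkup \cite{EPW} in several.
The device of applying it to the difference between a linear function and a Lipschitz function goes back to Newman's covariance estimates \cite{New}.
Bounding the conditional mean of a sum by the probability of the conditioning event is the idea of the level-1 inequality \cite{Tal}, \cite[Section 5.4]{OD}.
Monotonicity has also been used to improve tail bounds by Tanguy \cite{Tan}, who combines Harris's inequality with semigroup interpolation, and by Garbe and Vondr\'ak \cite{GV}, within a martingale argument.
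We have not seen the short argument of Lemma~\ref{lem:tail} in print, though it may be known to specialists.

\section{Model}
\label{sec:model}

We recall the parts of the model of \cite{CHV} that the theorem needs.
Throughout, \emph{increasing} means nondecreasing in every coordinate, and \emph{decreasing} means nonincreasing in every coordinate.

\paragraph{The job model.}
A job consists of tasks that draw on $n$ skills.
Skill $j\in[n]$ has a decision-level subskill ($\ell=1$) and an action-level subskill ($\ell=2$), with difficulties $s_{j\ell}\in[0,1]$.

\paragraph{The worker model.}
At level $\ell$, a worker has an ability parameter $\mu_\ell$ and a noise level $\sigma_\ell$.
The ability parameter determines a profile $E_\ell:[0,1]\to[0,1]$, and each value $E_\ell(s)$ is increasing in $\mu_\ell$.
Examples are the constant profile $c$, the linear profile $c-(1-a)s$ with $a,c\in[0,1]$ and $a+c\ge1$, and the polynomial profile $1-s^\beta$.
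Their ability parameters are $c$, $a$, and $\beta$, respectively.

Write $z=E_\ell(s_{j\ell})$ and $\sigma=\sigma_\ell$.
The performance $X_{j\ell}\in[0,1]$ on subskill $(j,\ell)$ follows one of two noise models.
We attach a constant $\kappa$ to each.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Uniform noise} ($\kappa=1/12$): $X_{j\ell}=z+\min\{z,1-z\}\,U_{j\ell}$, where $U_{j\ell}\sim\Unif[-\sigma,\sigma]$ and $\sigma\le1$.
\item \emph{Truncated normal noise} ($\kappa=1$): $X_{j\ell}\sim\TrunN(z,\sigma^2;0,1)$, the law $N(z,\sigma^2)$ conditioned on $[0,1]$.
\end{enumerate}
In both models, $\sigma=0$ means $X_{j\ell}=z$.

\paragraph{Measuring job-worker fit.}
The subskill errors are $\zeta_{j\ell}:=1-X_{j\ell}$.
Increasing functions combine them into skill errors, then task errors, and finally a job error $\Err(\zeta)$.
All we use about this construction is that $\Err:[0,1]^{2n}\to[0,1]$ is increasing.
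For a tolerance $\tau$, the job success probability is
\[
P:=\Pr[\Err(\zeta)\le\tau].
\]

\section{Theoretical results}
\label{sec:results}

We state the results here and prove them in Appendices~\ref{sec:ability} and~\ref{sec:proofs}.

\subsection{Notation and assumptions}
\label{sec:notation}

The job and the parameters $\mu_2,\sigma_1,\sigma_2$ are fixed, while $\mu_1$ ranges over an interval $I$ of admissible values.
The following hypotheses are those of \cite[Section 3.1]{CHV}.

\begin{assumption}[\bf Independent noise and Lipschitz job error]
\label{assum}
The $2n$ errors $\zeta_{j\ell}$ are independent, and $|\Err(y)-\Err(y')|\le L\|y-y'\|_1$ for all $y,y'\in[0,1]^{2n}$.
\end{assumption}

\paragraph{Sensitivity to ability.}
Define
\[
\avg(\mu_1):=\E[\Err(\zeta)]
\qquad\text{and}\qquad
\MinDer:=\inf_{\mu_1\in I}|\avg'(\mu_1)|.
\]
As in \cite{CHV}, this definition presupposes that $\avg$ is differentiable.
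There the infimum is written over $\mu_1\ge0$, which we read as the admissible range of the profile.
(Over an entire half-line it is zero, because $\avg$ is bounded.)
Our proof allows any interval $I$.

We exclude two degenerate cases.
First, we assume $\MinDer>0$, since otherwise the width below is infinite.
This forces $L>0$.
Second, we assume $\sigma_1^2+\sigma_2^2>0$, since otherwise $P$ is simply the indicator of $\avg(\mu_1)\le\tau$.

\subsection{The threshold effect and its optimal width}
\label{sec:threshold}

For $\theta\in(0,1/2)$, the transition width in \cite[Theorem 3.2]{CHV} is
\[
\gamma_1:=\frac{L\sqrt{n(\sigma_1^2+\sigma_2^2)\ln(1/\theta)}}{\MinDer}.
\]

\begin{theorem}[\bf Phase transition with optimal constants]
\label{thm:main}
Let $C:=\sqrt{2\kappa}$, so that $C=1/\sqrt6$ for uniform noise and $C=\sqrt2$ for truncated normal noise.
Suppose that Assumption~\ref{assum} holds and that $\mu_1^c\in I$ satisfies $\avg(\mu_1^c)=\tau$.
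Then, for all $\theta\in(0,1/2)$ and $\mu_1\in I$,
\[
\mu_1\le\mu_1^c-C\gamma_1\ \Longrightarrow\ P\le\theta,
\qquad
\mu_1\ge\mu_1^c+C\gamma_1\ \Longrightarrow\ P\ge1-\theta.
\]
\end{theorem}

\noindent
The statement in \cite{CHV} has $C=1$ for both models.
For uniform noise, Theorem~\ref{thm:main} is therefore stronger.
For truncated normal noise, its window is wider by a factor of $\sqrt2$, and the next result shows that this is unavoidable.

\begin{proposition}[\bf The constants cannot be lowered]
\label{prop:sharp}
In either noise model, Theorem~\ref{thm:main} becomes false if $C$ is replaced by a smaller positive constant.
For truncated normal noise, the statement with $C=1$ and $\theta=e^{-4}$ has a counterexample for every $n\ge1$.
\end{proposition}

\paragraph{Illustrative example: averaged errors.}
Let $\Err$ be the average of the $2n$ errors.
Take linear profiles with $\mu_1=a$, and uniform noise with $\sigma_1=\sigma_2=\sigma$.
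If $\bar s>0$ is the mean decision-level difficulty, then $L=1/(2n)$ and $\MinDer=\bar s/2$.
The transition thus takes place within distance $(\sigma/\bar s)\sqrt{\ln(1/\theta)/(3n)}$ of the critical ability.

\paragraph{Generalization.}
The proof uses just two properties of the noise: the errors are subgaussian, and $\avg$ is decreasing.
Theorem~\ref{thm:general} states the result under these two hypotheses.

\subsection{Application: Merging workers}

In the proof, the first implication of Theorem~\ref{thm:main} needs only $\avg(\mu_1^c)\ge\tau$, and the second needs only $\avg(\mu_1^c)\le\tau$.
Consider a worker $W_2$, and the merged worker $W_{12}$ who takes decisions from $W_1$ and actions from $W_2$.
Suppose that $W_2$ satisfies $\avg(\mu_1+C\gamma_1)\ge\tau$ and that $W_{12}$ satisfies $\avg(\mu_1-C\gamma_1)\le\tau$.
Here each condition uses that worker's own parameters, and the shifted abilities are assumed admissible.
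Then $P_2\le\theta$ and $P_{12}\ge1-\theta$, so $P_{12}-P_2\ge1-2\theta$.
This is \cite[Theorem 3.3]{CHV} with its widths multiplied by $C$.

\section{Conclusions, limitations, and future work}

The phase transition in job success follows from the positive correlation of increasing functions and an exponential moment bound for a sum.
The reduction to a sum costs nothing in the constant, because averaged errors are already the worst case.

Our argument needs the job error to be monotone.
This is part of the model, but the general inequalities of \cite{McD,Kon} do not require it.
Also, our constants are optimal among those valid for all $\theta$.
We have not determined the best constant for a fixed $\theta$, or the values of $\theta$ for which the width $\gamma_1$ remains valid under truncated normal noise.

The reduction to a sum uses independence only through Harris's inequality, so it applies unchanged to errors that are associated in the sense of \cite{EPW}.
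Estimating the sum under realistic positive dependence, such as fatigue that affects all subskills, is a natural next step.

\appendix

\section{Properties of the noise models}
\label{sec:ability}

This section proves three standard facts, so that the argument is self-contained.

\subsection{Positive correlation and monotonicity}

\begin{lemma}[\bf Harris's inequality \cite{Har,EPW}]
\label{lem:harris}
Let $Y\in[0,1]^N$ have independent coordinates, and let $u,w:[0,1]^N\to\R$ be increasing Borel functions.
Then $\E[u(Y)w(Y)]\ge\E[u(Y)]\,\E[w(Y)]$.
\end{lemma}

\begin{proof}
For $N=1$, let $Y'$ be an independent copy of $Y$ and take expectations in $(u(Y)-u(Y'))(w(Y)-w(Y'))\ge0$.
For $N>1$, let $\bar u$ and $\bar w$ be the increasing functions of the last coordinate obtained by averaging $u$ and $w$ over the others.
Induction, followed by the case $N=1$, gives $\E[uw]\ge\E[\bar u\bar w]\ge\E[u]\,\E[w]$.
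\end{proof}

\begin{lemma}[\bf Higher ability lowers the expected error]
\label{lem:mono}
In both noise models, $\avg$ is decreasing in $\mu_1$.
\end{lemma}

\begin{proof}
Raising $\mu_1$ raises each $E_1(s_{j1})$ by some $\delta_j\ge0$.

\emph{Uniform noise, or $\sigma_1=0$.}
For fixed $U\in[-1,1]$, the map $z\mapsto z+\min\{z,1-z\}\,U$ is increasing.
So, with the noise held fixed, no error goes up.

\emph{Truncated normal noise with $\sigma_1>0$.}
The new law of $\zeta$ has density $w(\zeta)\propto\exp(-\sum_j\delta_j\zeta_{j1}/\sigma_1^2)$ with respect to the old one.
Lemma~\ref{lem:harris}, applied to $\Err$ and $-w$, gives $\E[\Err\cdot w]\le\E[\Err]\,\E[w]=\E[\Err]$.
\end{proof}

\subsection{Variability of a single subskill}

The second half of the next proof is the usual tilting argument \cite[Lemma 2.2]{BLM}.
The exact subgaussian constant of a truncated normal, which we do not need, is computed in \cite{BMA}.

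\begin{lemma}[\bf Exponential moments]
\label{lem:mgf}
In both noise models, a performance $X$ with noise level $\sigma$ satisfies $\E[e^{\lambda(X-\E X)}]\le e^{\kappa\sigma^2\lambda^2/2}$ for all $\lambda\in\R$.
\end{lemma}

\begin{proof}
\emph{Uniform noise, or $\sigma=0$.}
Here $X-\E X$ is uniform on $[-r,r]$ with $r\le\sigma/2$.
Since $(2k+1)!\ge6^kk!$,
\[
\E[e^{\lambda(X-\E X)}]=\sum_{k\ge0}\frac{(\lambda r)^{2k}}{(2k+1)!}\le e^{\lambda^2r^2/6}\le e^{\lambda^2\sigma^2/24}.
\]

\emph{Truncated normal noise with $\sigma>0$.}
For any $z\in\R$, let $q$ be the density and $b\in[0,1]$ the mean of $\TrunN(z,\sigma^2;0,1)$.
Since $(x-z)q(x)=-\sigma^2q'(x)$, integration by parts shows that the variance of this law is
\begin{equation}
\label{eq:var}
\int_0^1(x-b)(x-z)q(x)\,dx=\sigma^2\bigl(1-(1-b)q(1)-b\,q(0)\bigr)\le\sigma^2.
\end{equation}
Let $\psi(\lambda):=\ln\E[e^{\lambda(X-\E X)}]$.
Then $\psi''(\lambda)$ is the variance of the law of $X$ reweighted by $e^{\lambda x}$, which is $\TrunN(z+\lambda\sigma^2,\sigma^2;0,1)$.
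Thus $\psi''\le\sigma^2$.
As $\psi(0)=\psi'(0)=0$, we get $\psi(\lambda)\le\sigma^2\lambda^2/2$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}: Phase transition with optimal constants}

We prove the following statement, in which the errors may have arbitrary laws on $[0,1]$.

\begin{theorem}[\bf Phase transition for subgaussian noise]
\label{thm:general}
Suppose that Assumption~\ref{assum} holds, that $\avg$ is decreasing, and that $\avg(\mu_1^c)=\tau$.
Let $S:=\sum_{j,\ell}(\zeta_{j\ell}-\E\zeta_{j\ell})$, and suppose that $V>0$ satisfies
\begin{equation}
\label{eq:V}
\E[e^{\lambda S}]\le e^{V\lambda^2/2}\qquad\text{for all }\lambda\in\R\text{ and }\mu_1\in I.
\end{equation}
Then both implications of Theorem~\ref{thm:main} hold with $C\gamma_1$ replaced by $L\sqrt{2V\ln(1/\theta)}/\MinDer$.
\end{theorem}

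\noindent
This implies Theorem~\ref{thm:main}.
Indeed, $\avg$ is decreasing by Lemma~\ref{lem:mono}.
By Lemma~\ref{lem:mgf} and independence, \eqref{eq:V} holds with $V=\kappa n(\sigma_1^2+\sigma_2^2)$, and the width is then $\sqrt{2\kappa}\,\gamma_1$.

One may also take $V$ to be the supremum over $\mu_1$ of the sum of the squared subgaussian constants of the errors, called $\mathrm{MaxDisp}$ in \cite{CHV}.
This gives \cite[Theorem B.1]{CHV} with the same correction factor $\sqrt2$.

The next lemma is the heart of the proof.

\begin{lemma}[\bf From the job error to the sum]
\label{lem:tail}
Under Assumption~\ref{assum} and \eqref{eq:V}, for every $\mu_1\in I$ and $t>0$, each of the events $\{\Err(\zeta)\ge\avg+t\}$ and $\{\Err(\zeta)\le\avg-t\}$ has probability at most $e^{-t^2/(2L^2V)}$.
\end{lemma}

\begin{proof}
Let $A$ be the first event, and assume $\Pr[A]>0$.
Its indicator is increasing in $\zeta$, because $\Err$ is.
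The function $LS-\Err$ is also increasing in $\zeta$: raising one coordinate by $\delta$ adds $L\delta$ to $LS$ and at most $L\delta$ to $\Err$.
Lemma~\ref{lem:harris} therefore gives $\E[LS-\Err\mid A]\ge\E[LS-\Err]=-\avg$, that is,
\[
L\,\E[S\mid A]\ \ge\ \E[\Err\mid A]-\avg\ \ge\ t.
\]
By Jensen's inequality, for $\lambda>0$,
\[
\Pr[A]\,e^{\lambda t/L}\ \le\ \Pr[A]\,\E[e^{\lambda S}\mid A]\ \le\ \E[e^{\lambda S}]\ \le\ e^{V\lambda^2/2}.
\]
Taking $\lambda=t/(LV)$ gives the bound.
For the second event, apply the same argument to the vector $\mathbf 1-\zeta$, whose centered sum is $-S$, and to the increasing $L$-Lipschitz function $y\mapsto1-\Err(\mathbf 1-y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $t:=L\sqrt{2V\ln(1/\theta)}$, so that the bound in Lemma~\ref{lem:tail} equals $\theta$.
Since $\avg$ is decreasing, $\avg'\le-\MinDer$ on $I$.
If $\mu_1\le\mu_1^c-t/\MinDer$, the mean value theorem gives $\avg(\mu_1)\ge\tau+t$, and so
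\[
P\le\Pr[\Err(\zeta)\le\avg(\mu_1)-t]\le\theta.
\]
If $\mu_1\ge\mu_1^c+t/\MinDer$, it gives $\avg(\mu_1)\le\tau-t$, and so
\[
1-P\le\Pr[\Err(\zeta)\ge\avg(\mu_1)+t]\le\theta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}: The constants cannot be lowered}

This subsection is not needed for Theorem~\ref{thm:main}.
We write $\Phi$ for the standard normal distribution function and $\Lambda:=\ln(1/\theta)$.

\begin{proof}
\emph{The instance.}
Let $\Err$ be the average of the $2n$ errors, so that $L=1/(2n)$.
Let $\tau=1/2$, let all difficulties equal $1/2$, and let $\sigma_1=\sigma_2=\sigma$.
Use linear profiles with $c=3/4$, taking $a=1/2$ at the action level and $a=\mu_1$ at the decision level.
The full admissible range of $\mu_1$ is $I=[1/4,1]$, and
\[
E_2(1/2)=\frac12,\qquad E_1(1/2)=\frac14+\frac{\mu_1}2\in\Bigl[\frac38,\frac34\Bigr].
\]
Both noise laws are symmetric about $1/2$ when $z=1/2$, so $\mu_1^c=1/2$.

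\emph{The width.}
Let $b(z)$ be the mean performance when the profile value is $z$.
Then $\avg'(\mu_1)=-\frac14\,b'(\frac14+\frac{\mu_1}{2})$.
For uniform noise, $b'=1$.
For truncated normal noise, differentiating under the integral shows that $b'(z)$ is the variance divided by $\sigma^2$.
As $\sigma\to0$, the values $q(0)$ and $q(1)$ in \eqref{eq:var} tend to $0$ uniformly over $z\in[3/8,3/4]$, so $b'\to1$ uniformly there.
In both models, for fixed $n$ and $\theta$, we conclude that
\[
\MinDer\to\frac14
\qquad\text{and}\qquad
\frac{\gamma_1}{\sigma}\to\sqrt{\frac{8\Lambda}{n}}
\qquad\text{as }\sigma\to0.
\]

\emph{The success probability.}
Fix $C'>0$ and set $\mu_1=1/2-C'\gamma_1$, which lies in $I$ for small $\sigma$.
The job succeeds exactly when $\sum_{j,\ell}X_{j\ell}\ge n$, that is, when
\[
\sum_{j,\ell}\frac{X_{j\ell}-E_\ell(1/2)}{\sigma}\ \ge\ \frac{nC'\gamma_1}{2\sigma}.
\]
As $\sigma\to0$, the right side tends to $C'\sqrt{2n\Lambda}$.
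The summands converge in distribution to independent variables $\xi_1,\dots,\xi_{2n}$, with law $\Unif[-1/2,1/2]$ for uniform noise and $N(0,1)$ for truncated normal noise.
In both cases this law is continuous, with mean $0$ and variance $\kappa$.
Hence
\[
\lim_{\sigma\to0}P=p_n:=\Pr\Bigl[\frac{\xi_1+\dots+\xi_{2n}}{\sqrt{2n}}\ge C'\sqrt\Lambda\Bigr].
\]

For truncated normal noise with $C'=1$ and $\theta=e^{-4}$, we have $p_n=\Phi(-2)>0.022>e^{-4}$ for every $n$.
So $P>\theta$ at $\mu_1=\mu_1^c-\gamma_1$ once $\sigma$ is small, which proves the second claim.

In either model, the central limit theorem gives $p_n\to\Phi(-C'\sqrt{\Lambda/\kappa})$ as $n\to\infty$.
Recall that $\ln\Phi(-x)\sim-x^2/2$ as $x\to\infty$.
If $C'<\sqrt{2\kappa}$, the limit of $p_n$ therefore exceeds $e^{-\Lambda}=\theta$ for large $\Lambda$.
Choosing such a $\Lambda$, then $n$ large, and then $\sigma$ small gives $P>\theta$ at $\mu_1=\mu_1^c-C'\gamma_1$.
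This proves the first claim.
\end{proof}

\end{document}
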